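\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}

\title{Hardness of Learning Sparse Real Polynomials from Noiseless Random Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a polynomial of degree $d$ with $s$ monomials in $n$ variables from its values at random Gaussian or uniform points. It has been open whether this is possible in time polynomial in $n$, $s$ and $d$ when the labels carry no noise. We show that a sparse polynomial can supply its own noise, with its small terms hiding its larger ones. Unless sparse parities with noise can be learned in fixed polynomial time, no algorithm runs in time $2^{o(d)}\poly(n,s)$, even if it receives $\poly(n,d)\,s^{0.99}$ correct digits of every label. For labels that are exact real numbers we prove the same bound, without any assumption, for statistical query algorithms with arbitrary measurable queries.
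\end{abstract}

\section{Introduction}
An algorithm for learning sparse real polynomials from random examples was given by Andoni, Panigrahy, Valiant and Zhang \cite{APVZ}. For inputs that are standard Gaussian or uniform on $[-1,1]^n$, it runs in time polynomial in the dimension $n$, the number of monomials $s$, and a quantity that depends only on the degree $d$. That quantity is at least exponential in $d$. The authors contrast their result with the Boolean cube, where the problem is at least as hard as learning noisy parities. For a single monomial and noiseless labels, \cite{ADHV} remove the exponential factor by taking logarithms and running a sparse linear regression. A learner that chooses its own inputs can remove it for every $s$ \cite{BT}. These results leave a basic question open: \textit{can sparse polynomials be learned from noiseless random examples in time polynomial in $n$, $s$ and $d$?}

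In this paper we give a negative answer in two models. The absence of noise is what makes the question difficult. With additive noise an exponential lower bound is immediate, since for Gaussian inputs $x_1\cdots x_d$ has norm one and expected absolute value $(2/\pi)^{d/2}$. Without noise this example is solved by \cite{ADHV}. Computational lower bounds for smooth functions of Gaussian inputs depend on noise in a similar way. It is shown in \cite{SZB} that the cosine of a linear form is hard to learn with polynomially small noise, assuming the hardness of continuous LWE \cite{BRST}. Sparse secrets for continuous LWE are treated in \cite{GVV}, and \cite{LZZ} transfer the hardness to noisy networks with one hidden layer. However, \cite{SZB} also show that lattice reduction learns the cosine in polynomial time once the labels have polynomially many correct digits.

Lower bounds without noise are known for deeper ReLU networks \cite{DV,CGKM}. They use the fact that such a network can be constant on most of an orthant, so that labels can be copied from a Boolean problem. A non-constant polynomial has no flat pieces. One could approximate a hard function of $k$ variables to $b$ digits by its Taylor polynomial, but this takes roughly $b^k$ monomials, which for $b\geq n$ is as expensive as trying all sets of $k$ variables. There is a further obstacle for statistical queries. Distinct polynomials differ almost everywhere, so one exact label identifies the target within any finite family, and logarithmically many queries suffice to learn that family \cite{VW}.

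Our approach is to let the target generate the noise that a reduction needs. We first turn noisy parity samples into samples of one sparse polynomial observed in strong Gaussian noise. To an efficient observer, the values of this polynomial then look like independent bounded random variables. A sum of many such variables contains a Gaussian component that is larger than the noise we started with, and this component can hide polynomials of twice the amplitude. By repeating the step we climb from a perturbation below the last digit of the label up to the size of the label itself. Each digit costs a fixed number of monomials, and the degree does not grow. The comparison of successive steps is a hybrid argument \cite{GM}, and the conversion of single samples is in the spirit of the rejection kernels of \cite{BBH}.

Theorem \ref{thm:main} is the main result. For an absolute constant $C$ and any $T\geq\max\{n,2^k,b\}$, suppose that polynomials with
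\[
d\geq Ck\log T,\qquad s\geq b\,(C\log T)^{k+4}
\]
can be learned in time $T$ from labels with $b$ correct binary digits. Then parities of $k$ out of $n$ bits can be learned with noise in time $T^C$. Under the usual conjecture on sparse parities, this excludes time $2^{o(d)}\poly(n,s)$ for every precision $b\leq\poly(n,d)\,s^{1-\varepsilon}$. The learner may output any efficiently computable hypothesis.

The same construction gives an unconditional result for exact real labels. By Theorem \ref{thm:sq}, statistical query algorithms cannot have complexity $2^{o(d)}\poly(n,s)$, and they have complexity $n^{\Omega(\log n/\log\log n)}$ when $s=n^3$ and $d=\lceil\log^3n\rceil$. The theorem also covers queries that inspect many examples at once. Neither theorem covers unrestricted algorithms that read $s$ or more digits of each label.

Section \ref{sec:prelim} fixes the models and the notation. In Section \ref{sec:single} we treat a single polynomial in Gaussian noise. We remove the noise in Section \ref{sec:main}, where both theorems are derived, and we discuss their scope in Section \ref{sec:discussion}. Appendix \ref{app:cos} contains estimates for cosines, and Appendix \ref{app:further} contains the remaining auxiliary arguments.

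\subsection{Preliminaries}\label{sec:prelim}
Throughout, $\mu$ is either $N(0,1)$ or the uniform law on $[-1,1]$, the input $X$ has law $\mu^n$ with $n\geq2$, and $\|\cdot\|$ is the $L^2$ norm. We write $\cP(n,s,d)$ for the set of real polynomials $g$ in $n$ variables that have at most $s$ monomials, degree at most $d$, and $\|g\|\geq1$. An algorithm \textit{learns} this class if, for every $g$ in it, it outputs with probability at least $2/3$ a function $h$ with
\begin{equation}\label{eq:goal}
\|h-g\|\leq\|g\|/2.
\end{equation}

We consider two forms of access to $g$. (1) A learner with \textit{$b$-digit labels} receives independent copies of $(X,2^{-b}\lfloor2^bg(X)\rfloor)$. It may read as many digits of $X$ as its running time allows, and its time bound also bounds the time needed to evaluate $h$. The learning problem is then statistically easy as soon as $b$ exceeds a constant multiple of $d\log(2d)$. Indeed, by the Carbery-Wright inequality \cite{CW} and a VC bound, any member of the class that is consistent with $\poly(s,d,\log n)$ examples satisfies \eqref{eq:goal} with high probability. We do not use this fact below.

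(2) An \textit{$m$-wise statistical query} learner \cite{Kearns,BKW} adaptively chooses measurable functions $\psi:(\mathbb{R}^n\times\mathbb{R})^m\to[-1,1]$. For each it receives a number within $\tau$ of the mean of $\psi$ at $m$ independent copies of the exact pair $(X,g(X))$. It has to succeed for all valid answers, and its computation is not restricted. The usual model is $m=1$. By its complexity we mean the larger of $1/\tau$ and the number of queries.

For $S\subset\{1,\ldots,n\}$ of size $k\geq1$ and a bias $\beta\in(0,1/2]$, let $P_S$ be the law of $(u,v)\in\{\pm1\}^n\times\{\pm1\}$, where $u$ is uniform and $E(v\mid u)=\beta\prod_{i\in S}u_i$. Under $P_0$ the pair $(u,v)$ is uniform. The \textit{noisy $k$-parity problem} is to find $S$ with probability at least $2/3$ from samples of $P_S$ with $\beta=1/2$. The best known algorithms take time $n^{\Theta(k)}$ \cite{Valiant}. A weak form of the usual hardness conjecture is:
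\begin{quote}
\textbf{(H)} There is no constant $A$ such that, for every fixed $k$, the noisy $k$-parity problem can be solved in time $O(n^A)$.
\end{quote}

We write $\TV$ for total variation distance and call two laws $\varepsilon$-close if their distance is at most $\varepsilon$. This distance is subadditive over independent samples and does not increase under a randomized map. Shifting a standard Gaussian vector by $z$ moves its law by at most the Euclidean length $|z|$. The letter $G$ denotes a standard normal variable, and $U,U_1,U_2,\ldots$ denote uniform angles in $[0,2\pi)$. They are independent of each other and of everything else. Absolute constants $C$ may change from line to line.

Given $k$, $\beta$ and an accuracy $\delta\in(0,1/100]$, we use the parameters
\begin{equation}\label{eq:params}
R=\sqrt{2\log(2/\delta)},\quad \sigma=\frac{2^{k+4}R}{\beta},\quad K=\lceil4\sigma^2R^2\rceil,\quad M=\lceil4RK\rceil.
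\end{equation}
Then $R\geq\pi$, $\Pr(|G|>R)\leq\delta$, and $100\,\beta^{-2}\leq M\leq C4^kR^5\beta^{-2}$.

\section{A Single Cosine in Gaussian Noise}\label{sec:single}
We begin with a noisy problem. Let $\omega=R$ if $\mu$ is Gaussian and $\omega=\pi$ if $\mu$ is uniform, and put
\[
\Theta_S(x)=\omega\sum_{i\in S}x_i.
\]
Our aim is to convert one sample of $P_S$ into one sample of $(X,\cos\Theta_S(X)+\sigma G)$ without knowing $S$.

Two preparations are needed. First, there is a law $\tilde\mu$ that is $\delta$-close to $\mu$ and under which $\omega x$ is exactly uniform modulo $2\pi$ (Appendix \ref{app:phase}). Second, with $\varphi_\sigma$ the density of $\sigma G$, we expand
\begin{equation}\label{eq:fourier}
\varphi_\sigma(y-\cos\theta)=\varphi_\sigma(y)\sum_{r\geq0}c_r(y)\cos(r\theta).
\end{equation}
Averaging over $\theta$ shows that $\varphi_\sigma c_0$ is the density of $\cos U+\sigma G$. For $r\geq1$ let
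\[
\kappa_r(y)=\frac{2^{r+k}c_r(y)}{\beta\,c_0(y)}\quad\text{if }|y|\leq\sigma R+1,\qquad \kappa_r(y)=0\quad\text{otherwise.}
\]
The choice of $\sigma$ guarantees that $|\kappa_r(y)|\leq1$ (Appendix \ref{app:fourier}).

\subsection{A Reduction from Noisy Parity}\label{sec:reduction}
Given $(u,v)$, we produce a pair $(x,y)$ in three steps.
\begin{enumerate}
\item Draw $y$ from the law of $\cos U+\sigma G$. Independently, draw an integer $r\geq1$ with probability $2^{-r}$.
\item Draw an angle $\alpha$ with density $1+v\,\kappa_r(y)\cos(k\alpha)$ relative to the uniform law.
\item For each $i$ independently, draw $x_i$ with density $1+u_i\cos(r\omega x_i-\alpha)$ relative to $\tilde\mu$.
\end{enumerate}
The functions in the last two steps are nonnegative and integrate to one. Given $(y,r)$, the density of $x$ relative to $\tilde\mu^n$ is
\begin{equation}\label{eq:density}
E_{u,v}\int_0^{2\pi}\bigl(1+v\,\kappa_r(y)\cos(k\alpha)\bigr)\prod_{i=1}^n\bigl(1+u_i\cos(r\omega x_i-\alpha)\bigr)\frac{d\alpha}{2\pi}.
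\end{equation}
Under $P_0$ this equals one. In that case $x$ is independent of $y$, and the output is $n\delta$-close to $(X,\cos U+\sigma G)$.

Under $P_S$, the only non-constant product of the signs $v,u_1,\ldots,u_n$ with nonzero mean is $v\prod_{i\in S}u_i$. Hence \eqref{eq:density} equals
\[
1+\beta\kappa_r(y)\int_0^{2\pi}\cos(k\alpha)\prod_{i\in S}\cos(r\omega x_i-\alpha)\frac{d\alpha}{2\pi}
=1+\beta2^{-k}\kappa_r(y)\cos(r\Theta_S(x)).
\]
Here we used that the coefficient of $e^{-\mathrm{i}k\alpha}$ in the product of the $k$ cosines is $2^{-k}e^{\mathrm{i}r\Theta_S(x)}$. We now average over $r$ and multiply by the density of $y$. On the set $|y|\leq\sigma R+1$ the joint density of $(x,y)$ is
\[
\varphi_\sigma(y)c_0(y)\Bigl(1+\sum_{r\geq1}\frac{c_r(y)}{c_0(y)}\cos(r\Theta_S(x))\Bigr)=\varphi_\sigma\bigl(y-\cos\Theta_S(x)\bigr).
\]
This set has probability at least $1-\delta$. Replacing $\tilde\mu^n$ by $\mu^n$ costs a further $n\delta$, so the output is $(n+1)\delta$-close to $(X,\cos\Theta_S(X)+\sigma G)$.

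\subsection{Approximation by a Sparse Polynomial}
Let $d_0=\lceil60kR^2\rceil$, let $p$ be the Taylor polynomial of the cosine of order $d_0-1$, and put $p_S(x)=p(\Theta_S(x))$. In Appendix \ref{app:taylor} we show that
\begin{equation}\label{eq:taylor}
\|p_S-\cos\Theta_S\|\leq\delta,\qquad p_S\text{ has at most }(170R^2)^k\text{ monomials.}
\end{equation}
Given $X$, replacing $\cos\Theta_S(X)$ by $p_S(X)$ shifts a Gaussian of variance $\sigma^2\geq1$. This moves the joint law by at most $\delta$. The output $(x,y)$ of the three steps therefore satisfies
\begin{equation}\label{eq:single}
(x,y)\text{ is }(n+2)\delta\text{-close to }
\begin{cases}
(X,\;p_S(X)+\sigma G)&\text{under }P_S,\\
(X,\;\cos U+\sigma G)&\text{under }P_0.
\end{cases}
\end{equation}

\section{Sparse Polynomials without Noise}\label{sec:main}
The noise in \eqref{eq:single} is much larger than the polynomial that it hides. The same noise can hide many polynomials, though, and their sum can be larger than the noise. Let $W=\sum_{l=1}^M\cos U_l$. In Appendix \ref{app:gauss} we construct an efficiently samplable variable $W'$, independent of $G$, such that
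\begin{equation}\label{eq:split}
W\text{ is }M\delta\text{-close to }2\sigma G+W'.
\end{equation}
The factor two in front of $\sigma$ allows us to pass from one scale to the next.

Fix a number of scales $B\geq1$ and let $L=BM$. We divide the indices $1,\ldots,L+M$ into $B+1$ consecutive blocks of length $M$, and we put $a_l=2^{-t}$ for $l$ in block $t$. Note that $\sum_la_l<M$. For independent uniformly random $k$-sets $S_1,\ldots,S_L$ define
\[
f=\sum_{l=1}^La_l\,p_{S_l},\qquad F=\sum_{l=1}^La_l\cos\Theta_{S_l}.
\]
The polynomial $f$ has degree at most $d_0$ and at most $L(170R^2)^k$ monomials, and $\|f-F\|\leq M\delta$. Both theorems use a small perturbation of $f$ as the target.

We will recognize a successful learner by the correlation of its output with the labels. Let a bar denote clipping to $[-M,M]$. Appendix \ref{app:corr} shows the following for every choice of the sets. If a function $g$ and a random label $Y$ satisfy $\|g-F\|\leq1/160$ and $\|Y-F(X)\|\leq1/160$, then $\|g\|\geq1$ and
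\begin{equation}\label{eq:corr}
\|h-g\|\leq\|g\|/2\quad\Longrightarrow\quad E\bigl(\bar h(X)\bar Y\bigr)\geq M/40.
\end{equation}

\subsection{Replacing One Term at a Time}\label{sec:hybrid}
Fix a sample size $N$. For $0\leq j\leq L$, let $\cH_j$ be the joint law of $N$ pairs of the form
\[
\Bigl(X,\ \sum_{l\leq j}a_l\,p_{S_l}(X)+\sum_{j<l\leq L+M}a_l\cos U_l\Bigr).
\]
The sets $S_l$ are drawn once, while $X$ and the angles are drawn afresh for each pair. Under $\cH_L$ the labels are $f(X)+e$, where $e=2^{-B-1}W$ satisfies $|e|\leq M2^{-B}$. At the other end, $\cH_0=Q^N$ for a law $Q$ under which the label is independent of $X$, has mean zero, and lies in $[-M,M]$.

Let $1\leq j\leq L$, and let $t\leq B$ be the block of $j$. We define a randomized map $\Gamma_j$ on lists of $N$ parity samples. It first draws $S_1,\ldots,S_{j-1}$. It then converts each parity sample into a pair $(x,y)$ as in Section \ref{sec:reduction}, and outputs $x$ with the label
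\[
\sum_{l<j}a_l\,p_{S_l}(x)+2^{-t}y+2^{-t-1}W'+\sum_{\substack{j<l\leq L+M\\ l\text{ not in block }t+1}}a_l\cos U_l,
\]
using a fresh $W'$ and fresh angles.

By \eqref{eq:single} we may replace $(x,y)$ by its ideal version at a cost of $(n+2)\delta$ per sample. Under $P_S$ the two middle terms then become
\[
a_j\,p_S(X)+2^{-t-1}(2\sigma G+W'),
\]
and under $P_0$ we get the same expression with $\cos U$ in place of $p_S(X)$. By \eqref{eq:split}, at a further cost of $M\delta$ per sample, the last term may be replaced by $2^{-t-1}W$. This is the contribution of the omitted block $t+1$. Write $\Pi$ for the average of $P_S^N$ over a uniformly random $k$-set $S$, which plays the role of $S_j$. We have shown that
\begin{equation}\label{eq:hybrid}
\TV(\Gamma_j\Pi,\cH_j)\leq\Delta,\qquad \TV(\Gamma_jP_0^N,\cH_{j-1})\leq\Delta,\qquad \Delta:=N(n+M+2)\delta.
\end{equation}
The map $\Gamma_j$ evaluates the terms with $l<j$ itself, and the Taylor error of term $j$ is absorbed by noise at the scale of that term. For this reason the degree does not depend on $B$.

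\subsection{Labels with Finitely Many Digits}\label{sec:finite}
Suppose that a learner with $b$-digit labels runs in time $T\geq\max\{n,2^k,b\}$. We choose
\[
\beta=1/2,\quad \delta=T^{-A},\quad B=b+10+\lceil\log_2(M/\delta)\rceil,\quad N=T+10^6M^2,
\]
where $A\geq20$ is an absolute constant. Then $M\leq CT^2R^5$, $B\leq CbR^2$ and $R^2\leq4A\log T$, with $C$ independent of $A$. It follows that
\[
L\Delta\leq CT^{9-A}R^{22}\leq C(4A)^{11}2^{20-A},
\]
and we fix $A$ so large that $L\Delta\leq10^{-3}$.

The target is $g=f+c$, where the constant $c$ is uniform on $[0,2^{-b-10}]$. It has degree at most $Ck\log T$ and at most $L(170R^2)^k+1\leq b(C\log T)^{k+4}$ monomials. Moreover $\|g-F\|\leq M\delta+2^{-10}\leq1/160$, so that $\|g\|\geq1$. We assume that the learner handles these values of the degree and the sparsity.

Consider the following test on $N$ pairs. It draws $c$, adds $c$ to the first $T$ labels, rounds them down to $b$ digits, and runs the learner on these examples. It then averages $\bar h(x)\bar y$ over the remaining $10^6M^2$ pairs and accepts if the average exceeds $M/80$. A run of the learner or of $h$ that exceeds the time bound is stopped and returns zero. Since $|\bar h(x)\bar y|\leq M^2$, Chebyshev's inequality shows that, given $h$ and the sets, the average is within $M/100$ of its mean with probability at least $0.99$.

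Under $\cH_0$ this mean is zero, and the test accepts with probability at most $0.01$. Under $\cH_L$ a training label before rounding is $g(X)+e$ with $|e|\leq\delta2^{-b-10}$. It is rounded differently from $g(X)$ only if a multiple of $2^{-b}$ lies between the two numbers. Given $f(X)$ and $e$, this confines $c$ to a set of length at most $|e|$, which has probability at most $\delta$. Thus, except with probability $T\delta$, the learner sees the correctly rounded labels of $g$. The remaining labels satisfy $\|Y-F(X)\|\leq M\delta+\delta\leq1/160$. By \eqref{eq:corr}, the test accepts with probability at least $2/3-T\delta-0.01\geq0.65$.

Now take $N$ parity samples, choose $j$ uniformly from $\{1,\ldots,L\}$, apply $\Gamma_j$, and run the test. The acceptance probabilities under the laws $\cH_j$ telescope. By \eqref{eq:hybrid}, the acceptance probability under $\Pi$ exceeds the one under $P_0^N$ by at least
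\begin{equation}\label{eq:advantage}
0.64/L-2\Delta\geq0.6/L.
\end{equation}
All of $N$, $L$ and the number of monomials are at most $T^C$, provided that each $p_S$ is kept in the form $p(\Theta_S)$ and counted through the coefficients of $p$. In Appendix \ref{app:search} we turn \eqref{eq:advantage} into an algorithm that finds $S$ in time $T^C$. This proves the following theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let the inputs be standard Gaussian or uniform on $[-1,1]^n$, and let the integers $1\leq k\leq n$, $b\geq1$, $T$, $d$ and $s$ satisfy
\[
T\geq\max\{n,2^k,b\},\qquad d\geq Ck\log T,\qquad s\geq b\,(C\log T)^{k+4}.
\]
If $\cP(n,s,d)$ can be learned from $b$-digit labels in time $T$, then the noisy $k$-parity problem on $n$ bits can be solved in time $T^C$.
\end{theorem}

\paragraph{Example (fixed $k$):} Suppose that, for an integer $a\geq1$ and some $\varepsilon\in(0,1)$, a learner uses $b\leq(nd)^as^{1-\varepsilon}$ digits and time $2^{o(d)}(ns)^a$. Put
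\[
a'=\lceil(a+1)/\varepsilon\rceil,\qquad s=n^{a'},\qquad T=n^{a(a'+1)+1},\qquad d=\lceil Ck\log T\rceil.
\]
For fixed $k$ and large $n$ we have $2^{o(d)}\leq n$, so the learner runs in time $T$. We also have $b(C\log T)^{k+4}\leq n^{a+1}s^{1-\varepsilon}\leq s$. The theorem solves noisy $k$-parity in time $T^C$, and the exponent of $n$ in this bound does not depend on $k$. Hence, \textit{under (H) no such learner exists}. In particular, none that uses this many digits runs in time polynomial in $n$, $s$ and $d$.

\paragraph{Example ($k=\lfloor\log n/\log\log n\rfloor$):} Suppose that noisy $k$-parity requires time $n^{\Omega(k)}$ for this $k$, and let $b$ be any polynomial in $n$. For $T\leq n^k$ and large $n$ we have $C\log T\leq\log^2n$. The conditions on $d$ and $s$ are then met by $d=\lceil\log^3n\rceil$ and $s=bn^3$, and learning this class requires time $n^{\Omega(\log n/\log\log n)}$.

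\subsection{Exact Labels}\label{sec:exact}
With exact labels there is no rounding that could conceal the perturbation $e$. We conceal it by a small polynomial with Gaussian coefficients instead. This works for a limited number of examples, which is enough because the variance of an $m$-wise query involves only $2m$ examples. For $m=1$, this use of approximate pairwise independence appears in \cite{CGKM}.

Let $n$ be larger than an absolute constant, let $1\leq k\leq\sqrt n$ and $1\leq m\leq n^{k/100}$, and choose
\[
N=2m,\quad \beta=(4m)^{-1/2},\quad \delta=n^{-2k},\quad B=\lceil\log_2(N^2M\delta^{-k-2})\rceil.
\]
Then $R^2\leq6k\log n$ and $B\leq Ck^2\log n$, so that
\begin{equation}\label{eq:sizes}
N\leq M\leq L\leq Cm4^k(k\log n)^5\leq m(C\log^5n)^k\leq n^{k/50}.
\end{equation}
Since $\binom nk\geq n^{k/2}\geq N$, we can fix distinct $k$-sets $J_1,\ldots,J_N$. The random target is
\[
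g=f+\delta\,\xi,\qquad \xi(x)=\sum_{j=1}^Nw_j\prod_{i\in J_j}x_i,\qquad w\sim N(0,I_N).
\]
It has degree at most $Ck^2\log n$ and at most $m(Ck\log n)^{k+5}$ monomials. Except with probability $N\delta$ we have $\|\xi\|\leq|w|\leq\delta^{-1/2}$. In that case $\|g-F\|\leq M\delta+\delta^{1/2}\leq1/160$, and we call $g$ \textit{regular}.

Let $\mathcal D$ be the joint law of $N$ exact examples of this random target. Let $\Lambda$ be the randomized map on $N$ pairs that draws $w$ once and adds $\delta\xi(x)$ to every label. We compare $\mathcal D$ with $\cH_0$ in three steps.

First, let $\Phi$ be the $N\times N$ matrix whose rows contain the monomials of $\xi$ at the $N$ inputs. By Appendix \ref{app:matrix}, the operator norm of $\Phi^{-1}$ is at most $N\delta^{-k}$, except with probability $Nk\delta$. Under $\mathcal D$ the vector of labels differs from the values of $f$ by $\delta\Phi w$. Under $\Lambda\cH_L$ it differs from them by
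\[
\delta\Phi w+e=\delta\Phi\bigl(w+\delta^{-1}\Phi^{-1}e\bigr),
\]
where $e$ is now the vector of perturbations. Given the inputs, the sets and $e$, this is a shift of $w$ of length at most $N^{3/2}M2^{-B}\delta^{-k-1}\leq\delta$. Therefore,
\[
\TV(\mathcal D,\Lambda\cH_L)\leq(Nk+1)\delta.
\]

Second, $N$ parity samples say very little about $S$. The density of $P_S$ relative to $P_0$ is $1+\beta v\prod_{i\in S}u_i$. The densities of $P_S^N$ and $P_{S'}^N$ thus have inner product $(1+\beta^2)^N\leq2$ if $S=S'$, and inner product one otherwise. The $\chi^2$-divergence of $\Pi$ from $P_0^N$ is then at most $\binom nk^{-1}$, which gives $\TV(\Pi,P_0^N)\leq n^{-k/4}$. By \eqref{eq:hybrid},
\[
\TV(\Lambda\cH_L,\Lambda\cH_0)\leq\sum_{j=1}^L\TV(\cH_j,\cH_{j-1})\leq L\bigl(n^{-k/4}+2\Delta\bigr).
\]

Third, a label under $Q$ is $W/2$ plus an independent term. By \eqref{eq:split} it is $M\delta$-close to $\sigma G$ plus an independent term, so shifting it by $z$ moves its law by at most $2M\delta+|z|$. We condition on the inputs and on $w$, and we use $E|\xi(X)|\leq\sqrt N$, to get
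\[
\TV(\Lambda\cH_0,\cH_0)\leq N\bigl(2M+\sqrt N\bigr)\delta.
\]
By \eqref{eq:sizes} we have $Ln^{-k/4}\leq n^{-0.23k}$, and every other term in the three bounds is at most $n^{-k/2}$. Hence,
\begin{equation}\label{eq:tv}
\TV(\mathcal D,Q^{2m})\leq n^{-k/5}.
\end{equation}

For an $m$-wise query $\psi$, let $\psi_g$ be its mean under exact examples of $g$, and let $\psi_Q$ be its mean under $Q^m$. Evaluate $\psi-\psi_Q$ on the first and on the last $m$ of $2m$ examples, and multiply the two values. The product lies in $[-4,4]$. Its mean is $E_g(\psi_g-\psi_Q)^2$ under $\mathcal D$, and zero under $Q^{2m}$. With $\tau=n^{-k/20}$, \eqref{eq:tv} and Markov's inequality give
\begin{equation}\label{eq:query}
\Pr\nolimits_g\bigl(|\psi_g-\psi_Q|>\tau\bigr)\leq8n^{-k/10}.
\end{equation}

Consider a learner that makes at most $n^{k/20}$ queries, and an oracle that answers $\psi_Q$ whenever this answer is valid. Fix the coins of the learner. The answers $\psi_Q$ determine a list of queries and a hypothesis $h$, none of which depends on $g$. Append to this list the query $\bar h(x)\bar y/M^2$, applied to the first example. Its mean under $Q$ is zero.

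By \eqref{eq:query}, except with probability $16n^{-k/20}+N\delta$, the target is regular and all queries on the list satisfy $|\psi_g-\psi_Q|\leq\tau$. The learner then outputs $h$. This $h$ violates \eqref{eq:goal}, since otherwise \eqref{eq:corr} would give the appended query a mean of at least $1/(40M)>\tau$. Averaging over the coins, we find a regular target on which the learner succeeds with probability less than $2/3$. We have proved the following.

\begin{theorem}\label{thm:sq}
There are absolute constants $C$ and $n_0$ with the following property. Let the inputs be standard Gaussian or uniform on $[-1,1]^n$, let $n\geq n_0$, $1\leq k\leq\sqrt n$ and $1\leq m\leq n^{k/100}$, and suppose that
\[
d\geq Ck^2\log n,\qquad s\geq m\,(Ck\log n)^{k+5}.
\]
Then no algorithm learns $\cP(n,s,d)$ from exact labels with at most $n^{k/20}$ $m$-wise statistical queries of tolerance $n^{-k/20}$.
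\end{theorem}

\paragraph{Example ($m=1$):} For fixed $k$, the degree is $O(\log n)$ and the sparsity is polylogarithmic in $n$, while the complexity is at least $n^{k/20}$. As $k$ is arbitrary, this excludes complexity $2^{o(d)}\poly(n,s)$. It also excludes complexity $\exp((sd)^{o(1)})\poly(n)$. The choice $k=\lfloor\log n/\log\log n\rfloor$ gives the bound $n^{\Omega(\log n/\log\log n)}$ for $d=\lceil\log^3n\rceil$ and $s=n^3$.

\section{Discussion}\label{sec:discussion}
We have shown that noisy parity, which obstructs the learning of sparse polynomials on the Boolean cube, also obstructs it for continuous inputs once the degree is logarithmic in the dimension. Removing the label noise does not help. In both of our models, a learner that is polynomial in the dimension and the sparsity cannot be subexponential in the degree, so a factor of the kind that appears in \cite{APVZ} is unavoidable. The same holds if sparsity is measured in the Hermite or Legendre basis. Our count for $p_S$ only uses its degree and its number of variables, and the monomials of $\xi$ are multiples of basis functions.

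One case of the question remains open. Theorem \ref{thm:main} allows all algorithms but somewhat fewer than $s$ digits, and Theorem \ref{thm:sq} allows all digits but only statistical queries. We do not prove hardness for unrestricted algorithms with unlimited precision. The restriction arises because every scale has its own hidden sets. If two scales shared a set, the map $\Gamma_j$ could no longer evaluate the larger terms. It would also be interesting to know whether polynomial time is possible for multilinear polynomials, to which our construction does not apply, and whether the quasi-polynomial lower bound is tight for general sparse polynomials.

\appendix
\section{Expansions \& Bounds for Cosines}\label{app:cos}

\subsection{Uniform Phases}\label{app:phase}
Let $\rho$ be the density of $\omega x$ modulo $2\pi$ under $\mu$, relative to the uniform law. For uniform inputs $\rho=1$. For Gaussian inputs,
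\[
\rho(\theta)=1+2\sum_{r\geq1}e^{-r^2R^2/2}\cos(r\theta),\qquad |\rho(\theta)-1|\leq2\sum_{r\geq1}(\delta/2)^r\leq2\delta.
\]
Let $\tilde\mu$ have density $1/\rho(\omega x)$ relative to $\mu$. Under $\tilde\mu$ the phase is uniform, and $\TV(\tilde\mu,\mu)=\frac12E|1-\rho(U)|\leq\delta$.

\subsection{The Coefficients $c_r(y)$}\label{app:fourier}
Define the norm $\|\sum_rz_re^{\mathrm{i}r\theta}\|_*=\sum_r2^{|r|}|z_r|$. It is submultiplicative, and $\|\cos\|_*=2$. By \eqref{eq:fourier},
\[
\sum_{r\geq0}c_r(y)\cos(r\theta)=\exp\Bigl(\frac{y\cos\theta}{\sigma^2}-\frac{\cos^2\theta}{2\sigma^2}\Bigr).
\]
For $|y|\leq\sigma R+1$, the exponent has norm at most $(2|y|+2)/\sigma^2\leq4R/\sigma=\beta2^{-k-2}$. The exponential series gives
\[
|c_0(y)-1|+\sum_{r\geq1}2^r|c_r(y)|\leq\exp(\beta2^{-k-2})-1\leq\beta2^{-k-1}.
\]
In particular $c_0(y)\geq1/2$, and $|\kappa_r(y)|\leq1$ follows.

\subsection{The Taylor Polynomial}\label{app:taylor}
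We have $|\cos z-p(z)|\leq|z|^{d_0}/d_0!$ for all real $z$. Both input laws are symmetric, and their even moments are at most those of $G$. Since $\omega\leq R$, this yields $E\,\Theta_S(X)^{2d_0}\leq(2d_0kR^2)^{d_0}$. With $d_0!\geq(d_0/e)^{d_0}$ and $8e^2<60$ we obtain
\[
\|p_S-\cos\Theta_S\|\leq\Bigl(\frac{2e^2kR^2}{d_0}\Bigr)^{d_0/2}\leq2^{-d_0}\leq\delta.
\]
A polynomial of degree at most $d_0$ in $k$ variables has at most
\[
\binom{d_0+k}{k}\leq\bigl(e(60R^2+2)\bigr)^k\leq(170R^2)^k
\]
monomials. This proves \eqref{eq:taylor}.

\subsection{A Gaussian Component in a Sum of Cosines}\label{app:gauss}
We use the classical splitting of a law into a mixture. Let $\nu$ be the law of $G/R$ conditioned on $[-1,1]$. It is $\delta$-close to the law of $G/R$, and its density is at most $R/(\sqrt{2\pi}(1-\delta))\leq R/2$. The density of $\cos U$ is at least $1/\pi>1/4$ on $(-1,1)$. The law of $\cos U$ is therefore
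\[
\frac1{2R}\,\nu+\Bigl(1-\frac1{2R}\Bigr)\nu'
\]
for a probability law $\nu'$, which can be sampled by rejection from $\cos U$.

To generate $W$, choose a component for each of its $M$ terms. Fill the terms of type $\nu$ in order from an independent sequence $V_1,V_2,\ldots$ with law $\nu$. The number of these terms is binomial with mean at least $2K$. By the Chernoff bound it is at least $K$, except with probability $e^{-K/4}\leq\delta$.

Let $W''$ be the sum of all terms other than $V_1,\ldots,V_K$. Then $W''$ is independent of $V_1,\ldots,V_K$, and $W=V_1+\cdots+V_K+W''$ except with probability $\delta$. The sum $V_1+\cdots+V_K$ is $K\delta$-close to a centered Gaussian of variance $K/R^2\geq4\sigma^2$. Let $W'$ be $W''$ plus an independent centered Gaussian of variance $K/R^2-4\sigma^2$. Since $K+1\leq M$, this proves \eqref{eq:split}.

\section{Further Results for the Two Lower Bounds}\label{app:further}

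\subsection{Accurate Hypotheses Correlate with the Labels}\label{app:corr}
For both input laws, $E\cos(j\omega X_1)\geq0$ for every integer $j$. By symmetry and independence, each of the two terms on the right of
\[
2E(\cos\Theta_S\cos\Theta_{S'})=E\cos(\Theta_S-\Theta_{S'})+E\cos(\Theta_S+\Theta_{S'})
\]
is a product of such numbers. The left side is thus nonnegative, and it is at least one if $S=S'$. Hence $\|F\|^2\geq\frac12\sum_{l\leq L}a_l^2\geq M/8\geq4$, and $\|g\|\geq1$ whenever $\|g-F\|\leq1/160$.

Suppose in addition that $\|h-g\|\leq\|g\|/2$. Since $|F|\leq M$, clipping does not increase the distance to $F$, and
\[
\|\bar h-F\|\leq\|h-F\|\leq\tfrac12\|F\|+\tfrac1{100}\leq\tfrac23\|F\|.
\]
It follows that
\[
E(\bar hF)\geq\tfrac12\bigl(\|F\|^2-\|\bar h-F\|^2\bigr)\geq\tfrac5{18}\|F\|^2\geq M/32.
\]
Replacing $F(X)$ by $\bar Y$ changes this mean by at most $M\|Y-F(X)\|\leq M/160$. This gives \eqref{eq:corr}.

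\subsection{From the Test to a Parity Algorithm}\label{app:search}
\paragraph{Finite precision.} The procedure of Section \ref{sec:finite} was described with real numbers. It never expands $f$ into monomials, and it evaluates each $p_S(x)=p(\Theta_S(x))$ with $O(k+d_0)$ operations. It draws at most $T^C$ one-dimensional variables. Each is uniform, geometric or Gaussian, or is obtained from these by elementary functions and by rejection with constant acceptance probability. The functions $\rho$ and $c_r$ are computed from the rapidly convergent series in Appendix \ref{app:cos}.

Apart from the final comparison, the only discontinuous operations are the rejection steps and the extraction of digits from inputs and labels. Each acts on a variable whose density is at most $2^{T^C}$. For the labels this is due to $c$. We may therefore work with $T^{C'}$ digits and stop all loops after $T^{C'}$ rounds, for a large constant $C'$. Except with probability $\delta$, this leaves all digits read by the learner and by $h$ unchanged and moves the final average by at most $\delta$. The analysis places that average below $M/100$ or above $M/40-M/100$, so it is not affected. The advantage in \eqref{eq:advantage} remains at least $1/(2L)$.

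\paragraph{Finding $S$.} Let $S$ be fixed. If the coordinates of a batch of $N$ samples from $P_S$ are permuted by one uniformly random permutation, the batch has law $\Pi$. A batch from $P_0$ keeps its law. We run the procedure on $CL^2\log n$ batches with independent permutations, and we compare its acceptance frequency with the frequency on simulated batches from $P_0$. By Hoeffding's inequality, this distinguishes $P_S$ from $P_0$ with error probability at most $1/(3n)$.

For a coordinate $i$, replace $u_i$ by a fresh random sign in every sample. The resulting law is $P_0$ if $i\in S$, and $P_S$ otherwise. Testing all $n$ coordinates recovers $S$ with probability at least $2/3$ in total time $T^C$.

\subsection{Inverting a Matrix of Monomials}\label{app:matrix}
Consider one row of $\Phi$ and condition on the others. Choose a unit vector $z$ orthogonal to the other rows, and put
\[
q(x)=\sum_{j=1}^Nz_j\prod_{i\in J_j}x_i.
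\]
The distance from the chosen row to the span of the others is at least $|q(X)|$, where $X$ is the input of that row. Some $j$ satisfies $|z_j|\geq N^{-1/2}$.

Every multilinear polynomial $q'$ is affine in $x_i$, and $\mu$ has density at most $1/2$. Conditioning on the other coordinates gives
\[
\Pr\bigl(|q'(X)|<\delta\,|\partial_iq'(X)|\bigr)\leq\delta.
\]
We apply this successively to the $k$ variables in $J_j$, starting from $q$. The last derivative is $z_j$, because the sets $J_1,\ldots,J_N$ are distinct and of equal size. Thus $|q(X)|\geq\delta^kN^{-1/2}$ except with probability $k\delta$.

Except with probability $Nk\delta$, this bound holds for all rows, and $\Phi$ is invertible. The lengths of the columns of $\Phi^{-1}$ are the reciprocals of these $N$ distances. The Frobenius norm of $\Phi^{-1}$, and hence its operator norm, is then at most $N\delta^{-k}$.

\end{document}
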